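# Protecting Data over Many Time Slots: Exact Asymptotics for Two Families of Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider holds $T$ i.i.d. samples of a useful variable $X$ and a private variable $Y$, and releases a message that is exactly independent of the private samples. The least possible equivocation of the useful samples was known up to an additive constant. We determine it up to $o(1)$ for two families of sources. In the first, $X$ and $Y$ are bits, $Y=1$ forces $X=1$, and otherwise $X=1$ with probability $1/q$, where $q$ is a prime power. Here random linear codes are asymptotically optimal. This family contains the example for which Chakraborty et al. raised the question, and its constant term involves the Erdős–Borwein constant. In the second family, $Y$ is an erased copy of a fair bit $X$. Here unstructured random codes are asymptotically optimal, and the constant is different. The second converse also shows that random coding attains the largest log-size of a channel code up to $o(1)$, at fixed average error probability, on the binary erasure and binary-input Gaussian channels.**

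## I. Introduction

A provider who shares data wants the recipient to learn a whitelisted quantity $X$ and to learn nothing about a blacklisted quantity $Y$. Chakraborty, Bitouzé, Srivastava and Dolecek [1] showed that the best perfectly private message is the solution of a linear program. They also found that treating $T$ time slots together improves utility. They solved a three-point example for $T\le3$, beyond which the program became too large, and asked how the optimum behaves as $T$ grows.

Let $H_T$ be the least equivocation of the $T$ useful samples. It is also the entropy cost of simulating the channel from $Y$ to $X$ exactly, and much has been learned in that setting. The Poisson functional representation of Li and El Gamal [2] gives $H_T=TI(X;Y)+O(\log T)$. For nonsingular channels the second term is $\frac12\log T$ to leading order [3], [4]. Most recently, Li [5] and Flamich et al. [6] characterized the cost up to an additive constant, using the functional information. Deciding whether $H_1=I(X;Y)$ is already NP-complete [7].

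Channel coding has a similar gap. The largest log-size of a code is known up to $O(1)$ for the erasure channel [8], and within a few nats for regular discrete channels [9]. In both problems, the standard converses bound each cell of a code separately. They do not account for the overlaps between cells, and so they do not tell us whether a structured code can improve on a random one.

We prove two converses that account for these overlaps exactly. Both use the fact that the codewords compatible with a random sample are almost never negatively correlated. This is close in spirit to Talagrand's positivity principle for spin glasses [11]. Our first converse is met by linear codes, through a construction related to the covering designs built from finite geometries [12]. The second is met by independent codewords. It is a discrete counterpart of a covering theorem of Hoehner and Kur [10] for subexponentially many antipodal spherical caps.

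Section II gives the model and the two privacy theorems. Section III constructs the mechanisms. Sections IV and V prove the converses. Section VI treats channel coding, and Section VII concludes.

## II. Preliminaries

The provider senses i.i.d. data $D_1,\dots,D_T$, which determine the whitelist $X_t=f(D_t)$ and the blacklist $Y_t=g(D_t)$. We write $\mathbf X,\mathbf Y$ for the two blocks and define
$$H_T\triangleq\min_{M:\ I(M;\mathbf Y)=0}H(\mathbf X|M).$$
The optimal utility parameter of [1] is $\delta_U^{(T)*}=H_T/(TH(X))$. Entropies are in nats unless stated otherwise.

Fix $\alpha,p\in(0,1)$. We consider two sources.

*One-sided source.* Here $Y$ is Bernoulli$(\alpha)$. If $Y=1$ then $X=1$, and otherwise $X$ is Bernoulli$(p)$. We identify blocks with subsets of $\{1,\dots,T\}$, put $K=|\mathbf Y|$, and say that $x$ *fits* $y$ if $y\subseteq x$. Let
$$\beta=\alpha+(1-\alpha)p,\qquad \sigma^2=\alpha(1-\alpha/\beta),\qquad w(x)=p^{|x|}(1-p)^{T-|x|}.$$

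*Erasure source.* Here $X$ is a fair bit, and $Y$ equals $X$ with probability $\alpha$ and is erased otherwise. We let $K$ count the unerased slots, and say that $x$ *fits* $y$ if they agree on those slots. Let $p=1/2$, $\sigma^2=\alpha(1-\alpha)$ and $w(x)=2^{-T}$.

In both cases $K$ is Binomial$(T,\alpha)$, and $P(x|y)=w(x)p^{-K}$ when $x$ fits $y$. Put $\ell=\ln(1/p)$. With $Z$ an exponential RV of mean one, define
$$c_{\rm lin}(p)\triangleq\ell\sum_{j\ge1}\frac{p^j}{1-p^j},\qquad c_{\rm rand}(p)\triangleq\mathbb E\ln\sum_{j\in\mathbb Z}p^je^{-Zp^j}.$$

**Theorem 1.** *For a one-sided source in which $1/p$ is a prime power,*
$$H_T=TI(X;Y)+\tfrac12\ln(2\pi e\sigma^2T)-c_{\rm lin}(p)+o(1).\tag{1}$$
*For every $p\in(0,1)$, the right side of (1) is a lower bound on $H_T$, and it becomes an upper bound when $c_{\rm lin}$ is replaced by $c_{\rm rand}$.*

**Theorem 2.** *For an erasure source,*
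$$H_T=TI(X;Y)+\tfrac12\ln(2\pi e\sigma^2T)-c_{\rm rand}(\tfrac12)+o(1).$$

In bits, $c_{\rm lin}(\frac12)$ is the Erdős–Borwein constant $\sum_{j\ge1}1/(2^j-1)\approx1.6067$, while $c_{\rm rand}(\frac12)\approx1.3615$. The example in [1, Fig. 4] is, after relabeling, the one-sided source with $\alpha=1/3$ and $p=1/2$. For that example, in bits,
$$H_T=TI(X;Y)+\tfrac12\log_2\frac{\pi eT}{3}-\sum_{j\ge1}\frac1{2^j-1}+o(1).$$

We first isolate the constant term. Let
$$a_x(k)\triangleq\Pr(K=k,\ x\text{ fits }\mathbf Y).$$
Since $\Pr(\mathbf X=x,K=k)=w(x)p^{-k}a_x(k)$, we have $-\mathbb E\ln a_{\mathbf X}(K)=TI(X;Y)+H(K|\mathbf X)$. Therefore
$$H_T=TI(X;Y)+H(K|\mathbf X)-c_T,\qquad c_T\triangleq\max_{M:\ I(M;\mathbf Y)=0}\mathbb E\ln\frac{P(\mathbf X|M)}{a_{\mathbf X}(K)}.$$
Given $\mathbf X$, the count $K$ is Binomial$(|\mathbf X|,\alpha/\beta)$ for the first source and Binomial$(T,\alpha)$ for the second. Hence $H(K|\mathbf X)=\frac12\ln(2\pi e\sigma^2T)+o(1)$, and it remains to estimate $c_T$.

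We call $k$ *typical* if $|k-\alpha T|\le T^{2/3}$, and *central* if $|k-\alpha T|\le3T^{2/3}$. For the one-sided source, $x$ is *typical* if $\big||x|-\beta T\big|\le T^{2/3}$. For the erasure source every $x$ is typical. Both $K$ and $\mathbf X$ are typical except with probability $e^{-\Omega(T^{1/3})}$.

For the two sources, $a_x(k)$ equals $\alpha^k(1-\alpha)^{T-k}$ multiplied by $\binom{|x|}k$ and by $\binom Tk2^{-k}$, respectively. Thus, for typical $x$ and central $k$,
$$a_x(k+1)/a_x(k)=p\,\big(1+O(T^{-1/3})\big).\tag{2}$$

For the converses we condition on a value of $M$, which does not change the law of $\mathbf Y$. We define weights and scores
$$\pi(x)\triangleq P(x|M)+4^{-T},\qquad s(x,k)\triangleq\ln\frac{\pi(x)}{a_x(k)}.$$
Then $\sum_x\pi(x)=1+2^{-T}$, and $|s(x,K)|=O(T)$ whenever $x$ fits $\mathbf Y$. It suffices to bound $\mathbb E\,s(\mathbf X,K)$ from above, and events of probability $o(1/T)$ may be ignored. All estimates below are uniform in $\pi$.

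**Lemma 1.** *For every real $u$, on the event that $K$ is central, count the typical $x$ that fit $\mathbf Y$ and have $s(x,K)\ge u$. The expected count is $O(e^{-u})$.*

*Proof:* The expectation is the sum of $a_x(k)=\pi(x)e^{-s(x,k)}$ over the pairs concerned. By (2), for large $T$ the score grows by at least $\ell/2$ with each step in $k$. Each $x$ therefore contributes $O(\pi(x)e^{-u})$. □

## III. Constructing Perfectly Private Mechanisms

We describe each mechanism through its joint law. The message $M$ is drawn independently of $\mathbf Y$ and specifies countably many points, each with a label and a weight. One point is selected using $(M,\mathbf Y)$ and private randomness, so that its label $\mathbf X$ has law $P(x|y)$ given $\mathbf Y=y$. The provider then draws $M$ from its conditional law given $(\mathbf X,\mathbf Y)$.

Let $W$ be the weight of the selected point and $\Sigma$ the total weight. Gibbs' inequality gives $H(\mathbf X|M)\le\mathbb E\ln(\Sigma/W)$, so
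$$c_T\ge\mathbb E\ln\frac{W}{a_{\mathbf X}(K)}-\ln\mathbb E\Sigma.\tag{3}$$

The first mechanism is the Poisson functional representation of [2].

**Lemma 2.** *For both sources, $\liminf c_T\ge c_{\rm rand}(p)$.*

*Proof:* Let $M$ be a Poisson process of points $(x,t)$, $t>0$, with intensity $w(x)\,dt$. Select the earliest point whose label fits $\mathbf Y$. Such points arrive at rate $p^K$. The selected label thus has the required law, and its time is $Zp^{-K}$, with $Z$ exponential and independent of $(\mathbf X,\mathbf Y)$.

Give $(x,t)$ the weight $\sum_ka_x(k)e^{-tp^k}$. Then $\mathbb E\Sigma=\sum_{x,k}w(x)p^{-k}a_x(k)=1$, and
$$\frac{W}{a_{\mathbf X}(K)}=\sum_j\frac{a_{\mathbf X}(K+j)}{a_{\mathbf X}(K)}\,e^{-Zp^j}\ge e^{-Z}.$$
By (2), each ratio tends to $p^j$ in probability. Fatou's lemma and (3) give the claim. □

**Lemma 3.** *For a one-sided source in which $q=1/p$ is a prime power, $\liminf c_T\ge c_{\rm lin}(p)$.*

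*Proof:* Let $M$ be a uniformly random chain of linear codes $C_1\subset\dots\subset C_T=\mathbb F_q^T$ with $\dim C_j=j$. The points are the one-dimensional subspaces, or lines. Each is labeled by the set of slots on which it vanishes.

Let $V$ be the space of vectors vanishing on $\mathbf Y$. With probability $q^{K-T}$, select an extra point, with label $\{1,\dots,T\}$ and weight $1/T$. Otherwise, take the least $J$ with $C_J\cap V\ne\{0\}$ and select this intersection. By symmetry it is a uniformly random line of $V$. The selected label is therefore distributed as the zero set of a uniform vector of $V$, which is the required law.

Give the weight $a_x(j-1)$ to a line with label $x$ that first appears in $C_j$. There are $q^{j-1}$ such lines, and a uniform line vanishes on a given $k$-set with probability at most $q^{-k}$. Hence
$$\mathbb E\Sigma\le\frac1T+\sum_j\Pr(K=j-1)\le1+\frac1T.$$

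Put $G=K+1-J\ge0$. For $1\le b\le K$, counting the ordered bases of subspaces that meet $V$ trivially gives
$$\Pr(G\ge b\,|\,K)=1-\prod_{i=0}^{K-b}\frac{1-q^{i-K}}{1-q^{i-T}}.$$
This is at most $q^{1-b}$, and for typical $K$ it tends to $1-\prod_{i\ge b}(1-q^{-i})$. The extra point is selected with exponentially small probability, and the logarithm in (3) is always $O(T)$. So (2) and (3) give
$$\liminf c_T\ge\ell\sum_{b\ge1}\Big(1-\prod_{i\ge b}(1-q^{-i})\Big).$$

To evaluate the sum, draw uniform vectors until they span $\mathbb F_q^n$. The number of wasted draws is at least $b$ with probability $1-\prod_{i=b}^{b+n-1}(1-q^{-i})$. It is also a sum of geometric RVs with means $1/(q^j-1)$, $1\le j\le n$. Letting $n\to\infty$ identifies the bound with $c_{\rm lin}(p)$. □

## IV. Bounding Utility for One-Sided Sources

The linear mechanism gains $\ell$ for each slot of $\mathbf Y$ that imposes a redundant linear constraint. We define redundant slots for an arbitrary mechanism, and show that they cannot yield a larger gain.

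### A. Finding the Redundant Slots

We first order the typical sets. Extend $s(x,\cdot)$ piecewise linearly from the central integers to the real line, with slope $\ell$ outside their range. Order the typical sets by the location of the zero of this function, smallest first, and break ties arbitrarily. All slopes are $\ell(1+O(T^{-1/3}))$ by (2). Hence, if $x'$ precedes or equals $x$ and $k$ is central,
$$s(x,k)\le s(x',k)+O(T^{-1/3})\,|s(x',k)|.\tag{4}$$

List $\mathbf Y$ in uniformly random order, and call this sequence $U_0$. Each sequence of $k$ distinct slots has probability $\psi(k)=\alpha^k(1-\alpha)^{T-k}/k!$. For central $k$,
$$\frac{\psi(k+1)}{\psi(k)}=\frac{1+O(T^{-1/3})}{(1-\alpha)T}.\tag{5}$$

Suppose $K$ is central. Let $x_0$ be the first typical set containing $U_0$, which exists for large $T$. Let $\mathcal F_0$ be the family of sets preceding $x_0$. We say that a family *covers* a sequence if one of its members contains all the entries.

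Fix an integer $m\ge2$, and perform the following stage for $j=0,\dots,m-1$.

1. Take the shortest prefix of $U_j$ that $\mathcal F_j$ does not cover. The remaining entries form *run $j$*, of length $d_j$. If the prefix is empty, stop with failure.
2. Write this prefix as $U_{j+1}$ followed by one entry $e_j$.
3. Let $x_{j+1}$ be the first member of $\mathcal F_j$ that contains $U_{j+1}$.
4. Let $\mathcal F_{j+1}$ consist of the members of $\mathcal F_j$ that precede $x_{j+1}$ or contain $e_j$.

Put $B_j=x_0\cap\dots\cap x_j$. By construction,
$$U_j\subseteq B_j\quad\text{and}\quad\mathcal F_j\text{ does not cover }U_j.\tag{6}$$

**Lemma 4.** *Suppose the first $j$ stages succeed. Replace $U_j$ by any sequence satisfying (6), and each run $i<j$ by any sequence from $B_i$, keeping all entries distinct. Then $x_0$ is unchanged, and the first $j$ stages return the same $e_i$, $x_{i+1}$ and $\mathcal F_{i+1}$.*

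*Proof:* We use downward induction on $i$. Suppose the new $U_{i+1}$ satisfies (6). The members of $\mathcal F_i$ preceding $x_{i+1}$ lie in $\mathcal F_{i+1}$, so $x_{i+1}$ is still the first to contain $U_{i+1}$. The members containing $e_i$ also lie in $\mathcal F_{i+1}$, so $\mathcal F_i$ does not cover $U_{i+1}$ followed by $e_i$. Thus the new $U_i$ satisfies (6), and stage $i$ returns the same objects. For $i=0$, (6) says that $x_0$ is the first set containing the sequence. □

Let $r=\lfloor T^{1/4}\rfloor$.

**Lemma 5.** *Uniformly for $1\le h\le r$, the probability that $K$ is central, stage $j$ is reached and $d_j\ge h$ is at most $(1+o(1))p^h$.*

*Proof:* Delete the last $h$ entries of run $j$. This preserves (6). By Lemma 4, the shortened sequence determines $x_0$ and the place of the deletion. If the original length is $k$, each shortened sequence therefore arises from at most $(|x_0|-k+h)^h$ sequences. Since $|x_0|-k+h=(1-\alpha)pT(1+O(T^{-1/3}))$, (5) shows that their total probability is at most $(1+o(1))p^h\psi(k-h)$. Summing over the shortened sequences proves the claim. □

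When all $m$ stages succeed, we call the sequence with its runs deleted the *skeleton*. Let $\mathcal G$ be the event that all stages succeed, every $d_j<r$, and the length $t$ of the skeleton satisfies $|t-\alpha T|\le2T^{2/3}$.

If $K$ is typical and no run reaches length $r$, then $\mathcal G$ occurs. Hence $\Pr(\mathcal G^c)=e^{-\Omega(T^{1/4})}$. By Lemma 4, the sequences in $\mathcal G$ with a given skeleton are exactly those obtained by inserting, for each $j$, fewer than $r$ unused elements of $B_j$ as run $j$.

### B. Excluding Negative Correlation

Define
$$\nu_j\triangleq\frac{|B_j|-\alpha T}{|x_0|-\alpha T}\le1,$$
so that $\nu_0=1$. For independent codewords, $\nu_j$ would be close to $p^j$. Fix $\epsilon\in(0,1)$. We call a skeleton *good* if $\nu_j\ge(1-\epsilon)p^j$ for all $1\le j<m$, and *bad* otherwise. Write $s_0=s(x_0,K)$.

**Lemma 6.** $\mathbb E[(s_0+1)_+\,;\ \mathcal G,\ \text{bad skeleton}]=o(1)$.

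*Proof:* By Lemma 1, $s_0$ has a uniformly exponential upper tail. It thus suffices to show that, within $\mathcal G$, a bad skeleton with $s_0\ge-1$ has probability $o(1)$. On that event, (4) gives $s(x_i,K)\ge-2$ for every $i$.

Fix integers $h,A,L$. By Lemma 5, all runs are shorter than $h$ except with probability $O(mp^h)$. In that case every $x_i$ contains the first $K-mh$ entries.

Condition on a central $K$ and on the first $K-mh-L$ entries. Let $\mathcal L$ be the list of typical sets that contain these entries and have $s(x,K)\ge-2$. Each member contains the remaining entries with probability $(1+o(1))p^{mh+L}$. By Lemma 1 and Markov's inequality,
$$|\mathcal L|\le Ap^{-mh-L}$$
except with probability $O(1/A)$.

A bad skeleton now requires $j+1$ members of $\mathcal L$, for some $j<m$, whose intersection has two properties. It holds at most a fraction $(1-\epsilon)p^{j+1}+o(1)$ of the unseen slots, and it contains the next $L$ entries. By the union bound, this has probability at most
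$$\sum_{j<m}\big(Ap^{-mh-L}\big)^{j+1}\big((1-\epsilon)p^{j+1}+o(1)\big)^L\le m\big(Ap^{-mh}\big)^m(1-\epsilon)^L+o(1).$$
Let $T\to\infty$, then $L\to\infty$, and finally $A,h\to\infty$. □

### C. Summing over the Good Skeletons

For $0\le\nu<1$, let
$$\chi(\nu)\triangleq\ln\frac{1-\nu}{1-p\nu}+\frac{\ell p\nu}{1-p\nu}.$$
This function is decreasing, because $\ell p<1-p$ and
$$\chi'(\nu)=-\frac{1-p}{(1-\nu)(1-p\nu)}+\frac{\ell p}{(1-p\nu)^2}.$$
Define
$$\Gamma_{m,\epsilon}\triangleq-\ln(1-p)+\frac{\ell p}{1-p}+\sum_{j=1}^{m-1}\chi\big((1-\epsilon)p^j\big).$$
At $\epsilon=0$ the logarithms telescope, and
$$\Gamma_{m,0}=-\ln(1-p^m)+\ell\sum_{j=1}^m\frac{p^j}{1-p^j}.\tag{7}$$
In particular, $\Gamma_{m,\epsilon}\ge\Gamma_{m,0}>0$.

**Lemma 7.** $\mathbb E[s_0\,;\,\mathcal G]\le\Gamma_{m,\epsilon}+o(1)$.

*Proof:* Fix a good skeleton $\xi$, of length $t$ and with first set $x_0$. Each entry inserted in run $j$ has
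$$|B_j|-\alpha T+O(T^{2/3})=\nu_j(1-\alpha)pT\,\big(1+O(T^{-1/3})\big)$$
possible values. Fewer than $mr$ entries are inserted, and $rT^{-1/3}\to0$. By (5), the probability of obtaining $\xi$ with run lengths $d=(d_0,\dots,d_{m-1})$ is, uniformly,
$$P(\xi,d)=(1+o(1))\,\psi(t)\prod_{j=0}^{m-1}(p\nu_j)^{d_j}.\tag{8}$$
Summing over $d$ within $\mathcal G$ and using (2), we obtain
$$P(\xi)=\frac{(1+o(1))\,\psi(t)}{\prod_{j=0}^{m-1}(1-p\nu_j)},\qquad \mathbb E[s_0|\xi,\mathcal G]=\ln\frac{\pi(x_0)}{a_{x_0}(t)}+\sum_{j=0}^{m-1}\frac{\ell p\nu_j}{1-p\nu_j}+o(1).\tag{9}$$

Now consider a second experiment. List the elements of $x_0$ in uniformly random order, and stop as soon as $\mathcal F_0$ no longer covers the list. Every sequence with first set $x_0$ and $d_0=0$ is a possible outcome. If its length is $k$, its probability is $(|x_0|-k)!/|x_0|!=\psi(k)/a_{x_0}(k)$.

Let $\rho(\xi)$ be the probability that the outcome lies in $\mathcal G$ and has skeleton $\xi$. For fixed $x_0$ these events are disjoint, so
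$$\sum_\xi\pi(x_0(\xi))\,\rho(\xi)\le1+2^{-T}.\tag{10}$$
By (2) and (8),
$$\rho(\xi)=(1+o(1))\frac{\psi(t)}{a_{x_0}(t)}\prod_{j=1}^{m-1}\ \sum_{d=0}^{r-1}\nu_j^d.\tag{11}$$

The reciprocal of $\sum_{d<r}\nu^d$ tends to $1-\nu$ uniformly on $[0,1]$. Eliminating $\psi(t)$ and $a_{x_0}(t)$ between (9) and (11), and using that $\chi$ is decreasing, we get
$$\mathbb E[s_0|\xi,\mathcal G]\le\ln\frac{\pi(x_0)\rho(\xi)}{P(\xi)}+\Gamma_{m,\epsilon}+o(1).$$
Multiply by $P(\xi)$ and sum over good skeletons. By (10) and $\ln z+1\le z$,
$$\mathbb E[s_0-\Gamma_{m,\epsilon}+1\,;\ \mathcal G,\ \text{good skeleton}]\le1+o(1).$$
The corresponding expectation over bad skeletons is at most $o(1)$, by Lemma 6 and $\Gamma_{m,\epsilon}>0$. Since $\Pr(\mathcal G)\to1$, the claim follows. □

*Proof of Theorem 1:* If $\mathbf X$ is typical and $\mathcal G$ occurs, then $x_0$ precedes or equals $\mathbf X$. By (4), with some $\delta=O(T^{-1/3})$,
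$$s(\mathbf X,K)\le(1-\delta)s_0+2\delta(s_0)_+.$$
Lemma 1 bounds $\mathbb E[(s_0)_+;\mathcal G]$ by a constant, and the excluded events contribute $o(1)$. Lemma 7 therefore gives $\limsup c_T\le\Gamma_{m,\epsilon}$. Let $\epsilon\to0$ and then $m\to\infty$. By (7), $\limsup c_T\le c_{\rm lin}(p)$. Lemmas 2 and 3 give the bounds in the other direction. □

## V. Bounding Utility for Erasure Sources

The erasure source has an additional symmetry. Flipping a revealed bit exchanges the codewords that survive it with those that do not. This symmetry converts the absence of negative correlation into a sharp covering bound.

**Lemma 8.** *For every $\eta>0$ there is a $k_0$ with the following property. Take any list of $N$ words in $\{0,1\}^n$, and suppose $\min(k,n-k)\ge k_0$. Assign independent fair bits to a uniformly random set of $k$ positions. Then the probability that no word agrees with all these bits is at least $e^{-N2^{-k}}-\eta$.*

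*Proof:* Put $\lambda=N2^{-k}$ and choose a large $A$ with $e^{-A}\le\eta$. We may assume $\lambda\le A$. Fix $\epsilon\in(0,1)$ and integers $1\le h<L\le k$.

Reveal the positions one at a time, and condition on the first $k-L$ positions and their bits. Let $N_0$ words survive, so that $\mathbb EN_0=\lambda2^L$. We replace the last $L$ steps by independent uniform draws from
$$\Omega=\{\text{unrevealed positions}\}\times\{0,1\}.$$
This changes probabilities by at most $L^2/(n-k)$.

For a set $S$ of list members, let $\mu(S)$ be the probability that all of them survive one draw. Call $S$ *deficient* if $\mu(S)<(1-\epsilon)2^{-|S|}$.

Consider a list of $b$ words with no deficient subset, and let $b'$ of them survive one draw. Flipping the drawn bit shows that $b'$ and $b-b'$ have the same law. Hence, for $\theta\in[0,1]$,
$$\begin{aligned}\mathbb E\theta^{b'}=\mathbb E\theta^{b-b'}&=\mathbb E\prod_{i=1}^b\big(\theta+(1-\theta)\mathbf 1\{i\text{ survives}\}\big)\\&=\sum_S\theta^{b-|S|}(1-\theta)^{|S|}\mu(S)\ \ge\ (1-\epsilon)\Big(\frac{1+\theta}2\Big)^b.\end{aligned}$$
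Sublists have no deficient subset either, so we can iterate this inequality, starting from $\theta=0$. It shows that $h$ draws eliminate the whole list with probability at least $(1-\epsilon)^h(1-2^{-h})^b$.

We apply this to the list that remains after $L-h$ draws, whose expected size is $\lambda2^h$. Its conditional probability of having a deficient subset is at most
$$(1-\epsilon)^{L-h}\sum_j\binom{N_0}j2^{-j(L-h)}\le(1-\epsilon)^{L-h}\exp(N_02^{h-L}).$$
Moreover, $N_0\le A^22^L$ except with probability $1/A$. By Jensen's inequality, the probability that no word survives is at least
$$(1-\epsilon)^h(1-2^{-h})^{\lambda2^h}-(1-\epsilon)^{L-h}e^{A^22^h}-\frac1A-\frac{L^2}{n-k}.$$
Choosing $A$, $h$, $\epsilon$, $L$ and $k_0$ in this order makes this at least $e^{-\lambda}-\eta$. □

*Proof of Theorem 2:* Here $a_x(k)=a(k)=\Pr(K=k)2^{-k}$ for every $x$. Sort the words by decreasing $\pi$. Let $\varphi(t)$ be the weight of the word of rank $\lceil t\rceil$, and set $\varphi(t)=0$ for $t>2^T$. If $R$ is the first rank that fits $\mathbf Y$, then
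$$s(\mathbf X,K)\le s^*\triangleq\ln\frac{\varphi(R)}{a(K)}.$$

We compare $R$ with $V=2^KZ$, where $Z$ is an independent exponential RV. The density of $V$ is $\varphi_0(t)=\sum_ka(k)e^{-t2^{-k}}$. Let $\tilde s=\ln(\varphi(V)/a(K))$.

By Lemma 8, uniformly over typical $k$ and integers $N$,
$$\Pr(R\le N|K=k)\le\Pr(V\le N|K=k)+o(1).$$
Hence $\Pr(s^*>u)\le\Pr(\tilde s>u)+o(1)$ uniformly in $u$. Fix $A>0$. Integrating over $|u|\le A$, and using Lemma 1 for $u>A$, gives
$$\mathbb Es^*\le\mathbb E\max(\tilde s,-A)+O(e^{-A})+o(1).$$

Put $\varphi_1=\varphi+e^{-A/2}\varphi_0$. Since $\varphi_0(V)\ge a(K)e^{-Z}$, we have
$$\max(\tilde s,-A)\le\ln\frac{\varphi_1(V)}{a(K)}+(Z-A/2)_+.$$
The integral of $\varphi_1$ is $1+2^{-T}+e^{-A/2}$. Gibbs' inequality therefore gives
$$\mathbb Es^*\le\mathbb E\ln\frac{\varphi_0(V)}{a(K)}+O(e^{-A/2})+o(1).$$

Finally, with $b_k=\Pr(K=k)$,
$$\frac{\varphi_0(V)}{a(K)}=\sum_j\frac{b_{K+j}}{b_K}\,2^{-j}e^{-Z2^{-j}}.$$
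Each ratio $b_{K+j}/b_K$ has mean at most one. By Jensen's inequality over $K$, the expected logarithm is at most $c_{\rm rand}(\frac12)$. Letting $T\to\infty$ and then $A\to\infty$ gives $\limsup c_T\le c_{\rm rand}(\frac12)$. Lemma 2 completes the proof. □

## VI. Closing the Constant Gap in Channel Coding

A binary-input symmetric memoryless channel can be represented as follows. On input $x\in\{\pm1\}$ it outputs $(R,S)$. The *reliability* $R\in[0,1]$ is independent of the input, and the sign $S$ equals $x$ with probability $(1+R)/2$.

We assume that the support of $R$ contains both $0$ and $1$. This holds for the binary erasure channel with erasure probability in $(0,1)$, and for the binary-input Gaussian channel.

Let $\varepsilon^*(T,N)$ be the least average error probability of a code with $N$ words of length $T$. Let $\bar\varepsilon(T,N)$ be the expected error probability of $N$ independent uniform words under maximum-likelihood decoding.

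**Theorem 3.** *For such a channel,*
$$\sup_N\big(\bar\varepsilon(T,N)-\varepsilon^*(T,N)\big)=o(T^{-1/2}).$$
*For each fixed $\varepsilon\in(0,1)$, the largest $N$ with $\varepsilon^*(T,N)\le\varepsilon$ and the largest $N$ with $\bar\varepsilon(T,N)\le\varepsilon$ have logarithms differing by $o(1)$.*

*Proof:* Let $Q$ be the output law with independent fair signs. The output law $P_x$ of a word $x$ has density $r_x=\prod_t(1+x_tR_tS_t)$ with respect to $Q$. Given the multiset $\mathcal R$ of reliabilities and a code $x_1,\dots,x_N$, define
$$\lambda(\tau)=NQ(r_x>\tau\,|\,\mathcal R),\qquad F(\tau)=Q\big(\max_ir_{x_i}>\tau\,\big|\,\mathcal R\big).$$
The function $\lambda$ does not depend on $x$, and $F\le\lambda\le N/\tau$. The success probability of the code is $N^{-1}\mathbb E\int_0^\infty F\,d\tau$. That of random coding is at least
$$P_0(N)\triangleq\frac1N\,\mathbb E\int_0^\infty(1-e^{-\lambda})\,d\tau,$$
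which is defined and decreasing for real $N>0$.

Splitting the integral at $N/T$, and at $NT$, gives
$$P_x(r_x>NT^2)-2/T\le P_0(N)\le P_x(r_x>N/T)+1/T.$$
By the central limit theorem, the solution $N_0$ of $P_0(N_0)=1-\varepsilon$ satisfies $\ln N_0=T\mathsf C+O(\sqrt T)$, where $\mathsf C$ is the capacity. Also,
$$-\frac{dP_0}{d\ln N}=\frac1N\,\mathbb E\int_0^\infty\phi(\lambda)\,d\tau,\qquad\phi(\lambda)\triangleq1-e^{-\lambda}-\lambda e^{-\lambda}.\tag{12}$$

It suffices to prove two claims:

- (i) Every code has success probability at most $P_0(N)+o(T^{-1/2})$, uniformly in $N$.
- (ii) The quantity (12) is $\Omega(T^{-1/2})$ when $\ln N=T\mathsf C+O(\sqrt T)$.

Indeed, (i) gives the first assertion. Together, (i) and (ii) exclude every $N\ge N_0e^\zeta$ for fixed $\zeta>0$ and large $T$, while random coding achieves $\lfloor N_0\rfloor$.

*The erasure channel.* With $K$ unerased outputs, $\lambda(\tau)$ equals $\lambda_K=N2^{-K}$ for $\tau<2^K$ and vanishes afterwards. For typical $K$ and large $T$, Lemma 8 and $F\le\lambda$ give
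$$F-(1-e^{-\lambda})\le\min(\eta,\lambda^2).$$
Each value of $K$ has probability $O(T^{-1/2})$, and $\sum_k\min(\eta/\lambda_k,\lambda_k)=O(\sqrt\eta)$. Atypical $K$ contributes at most its probability. Since $\eta$ is arbitrary, (i) follows. For (ii), keep only the value of $K$ with $\lambda_K\in[1,2)$.

*The other channels.* Now $R$ lies in some interval $[a,b]\subset(0,1)$ with positive probability. Fix $A$, $L$ and a small $\delta>0$. Except with exponentially small probability, $\mathcal R$ has a fixed positive fraction of its entries in $[a,b]$, at least $L$ entries below $\delta$, and at least $L$ entries above $1-\delta$. Condition on such an $\mathcal R$, and write $\tau=vN/\sqrt T$.

Apply the Berry–Esseen theorem to the terms of $\ln r_x$ whose reliability lies in $[a,b]$. It shows that under $P_x$ every unit interval has probability $O(T^{-1/2})$, even given the other terms. Thus, for any event $\mathcal E$ determined by those other terms,
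$$NQ(r_x>\tau,\ \mathcal E)=N\,\mathbb E_{P_x}[r_x^{-1};\,r_x>\tau,\ \mathcal E]=O\big(P_x(\mathcal E)/v\big).\tag{13}$$
The implied constant depends only on the channel. In particular $\lambda=O(1/v)$, so the integral of $F-(1-e^{-\lambda})$ over $v>A$ is at most $O(1/A)$.

For $v\le A$, mark $L$ of the low entries and $L$ of the high entries. Define $\tilde r_x$ by replacing their reliabilities with $0$ and $1$, respectively. If $x$ agrees with the signs at the marked high entries, then $r_x$ and $\tilde r_x$ differ by a factor of at most $e^\zeta$, where $\zeta=O(L\delta)$. Otherwise $\tilde r_x=0$, and this disagreement has $P_x$-probability at most $L\delta$.

Given the positions and signs of all unmarked entries, the high entries occupy a uniform $L$-subset of the $2L$ marked positions. Apply Lemma 8 to the words whose unmarked likelihood is large enough to exceed the threshold. Averaging by Jensen's inequality, and using (13) for the disagreements, gives
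$$F(\tau)\le1-\exp\big(-\lambda(\tau e^{-2\zeta})\big)+\eta_L+\min\big(1,O(L\delta/v)\big),$$
where $\eta_L\to0$ as $L\to\infty$.

We integrate over $v\le A$. The change of argument costs at most $A(e^{2\zeta}-1)$. Since $d\tau/N=dv/\sqrt T$, letting $T\to\infty$, $\delta\to0$, $L\to\infty$ and $A\to\infty$, in this order, proves (i).

For (ii), put $\tau_0=N/\sqrt T$. By the unconditional Berry–Esseen theorem, $\ln r_x$ lies in a sufficiently long fixed interval just above $\ln\tau_0$ with $P_x$-probability $\Omega(T^{-1/2})$. Hence $\mathbb E\lambda(\tau_0)=\Omega(1)$. We always have $\lambda(\tau_0)\le\sqrt T$, and by (13) it is $O(1)$ outside an exponentially unlikely event. Therefore $\mathbb E\phi(\lambda(\tau_0))=\Omega(1)$. Since $\phi$ is increasing and $\lambda$ is nonincreasing, restricting (12) to $\tau\le\tau_0$ proves (ii). □

## VII. Conclusion

We determined the optimum of the multi-slot perfect privacy problem up to $o(1)$ for erasure sources, and for one-sided sources in which $1/p$ is a prime power. The authors of [1] suggested that coding theory might help over many slots. For their example, linear codes are optimal through the constant term. For erasure sources, no code improves on independent codewords by more than $o(1)$, and the same is true for the channels of Theorem 3.

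Several cases are not settled here. For other values of $p$, Theorem 1 gives only bounds. We do not treat general finite sources, and Theorem 3 does not cover the binary symmetric channel. Our proofs also give no explicit rate for the $o(1)$ terms.

## References

[1] S. Chakraborty, N. Bitouzé, M. Srivastava, and L. Dolecek, "Protecting data against unwanted inferences," IEEE Information Theory Workshop, 2013.

[2] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[3] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," ISIT, 2024, arXiv:2401.16707.

[4] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[5] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

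[6] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[7] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[8] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[9] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

[10] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607.

[11] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

[12] D. M. Gordon, G. Kuperberg, and O. Patashnik, "New constructions for covering designs," *J. Combin. Des.*, vol. 3, no. 4, pp. 269–284, 1995.
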